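# Asymptotically Exact Path Packing with Any Step Size for Maximum Flow and Some Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Garg–Könemann algorithm repeatedly routes flow along a shortest path, and its analysis loses a factor that depends on the step size $\varepsilon$. We ask when this loss is real. For $s$-$t$ flows with integer capacities and edge lengths $(1+\varepsilon)^{\text{congestion}}$, we show that for every $\varepsilon>0$ the congestion stays forever within an additive constant of the optimum. The constant depends on $\varepsilon$ and on the network, and our bound on it is exponential. We determine all demand graphs for which the same holds for maximum multicommodity flow. We also show that for two commodities in directed graphs the classical factor is tight.

## 1 Introduction

Take a graph with unit capacities and give every edge length 1. Send a unit of flow along a shortest $s$-$t$ path, double the length of each edge on that path, and repeat. There is no residual graph, and no path is ever withdrawn. After $i$ steps, let $f_i$ be the flow sent and $M_i$ the largest congestion of an edge. Dividing by $M_i$ gives a feasible flow of value $f_i/M_i$. Does this value tend to the maximum flow value $\beta$?

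With a multiplier $1+\varepsilon$ in place of 2, this is the algorithm of Young [15] and of Garg and Könemann [7]; its length function goes back to Shahrokhi and Matula [12]. The argument of [7] applies to any number of commodities and gives

$$M_i\le \rho\cdot\frac{f_i}{\beta}+\log_{1+\varepsilon}U,\qquad \rho\overset{\text{def}}{=}\frac{\varepsilon}{\ln(1+\varepsilon)},\tag{1}$$

where $U$ is the total capacity. For doubling, (1) guarantees about 69% of the optimum, however long the algorithm runs. To get a $(1+\omega)$-approximation one therefore takes $\varepsilon$ proportional to $\omega$, and the bound on the number of iterations grows as $\omega^{-2}$.

Later work ties the step size to the accuracy in the same way, from Fleischer [6] to the recent block algorithms of Kolmogorov [9]. Klein and Young [8] proved that, in a range of parameters, a dependence on $\omega^{-2}$ is unavoidable for Dantzig–Wolfe methods on general packing problems. Their bound does not say what happens on a fixed network. Chen, Graur and Sidford [3] obtain a dependence on $\omega^{-1}$ for multicommodity flow by a different method.

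Greedy rules are known to be optimal in the limit for packing spanning trees and matroid bases [13, 2], and for assigning jobs to least loaded servers [1]. In those problems the greedy choice depends only on the order of the loads, so $\varepsilon$ has no effect on the algorithm. A shortest path does depend on $\varepsilon$. We have not found the question above in the literature.

**Our Contributions.** For $s$-$t$ flows with integer capacities we prove that, for every $\varepsilon>0$ and all $i$,

$$M_i\le \frac{f_i}{\beta}+C,\tag{2}$$

where $C$ depends only on $\varepsilon$ and the network (section 2). So the doubling algorithm is *exact*, by which we mean that the ratio $\gamma_i=\beta M_i/f_i$ tends to 1. On a fixed network, a single run with a single step size reaches every accuracy $\omega$ in $O(1/\omega)$ iterations. Exactness survives if each prefix of the chosen path is shortest only up to a fixed factor.

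Throughout, the length of an edge is $(1+\varepsilon)^{\text{congestion}}$. For unit capacities this is precisely the rule of [7]. For other capacities [7] uses a linearized update, and we show that (2) can fail for it.

We then find how far exactness extends. For maximum multicommodity flow it holds on all undirected networks if and only if the demand graph is complete multipartite. It holds on all directed networks if and only if every source is paired with every sink (section 3). For concurrent flow it holds on all networks, for all integer demands and all $\varepsilon$, if and only if the demand graph is a star (section 4).

Finally, the factor $\rho$ in (1) is tight for two commodities in directed graphs. It is even tight for directed $s$-$t$ flows during a number of iterations linear in the size of the graph (section 5). Exactness can therefore appear long after the usual stopping time, and $C$ cannot be logarithmic like the additive term in (1). Our upper bound on $C$ is exponential, so we do not improve the worst-case running time of any flow problem. Table 1 lists the main bounds.

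| Problem | Previous best | This paper |
|---|---|---|
| Maximum $s$-$t$ flow | $\le\rho$ [7] | $1$ |
| The same, with $a$-approximate prefixes | $\le a\rho$ [6] | $1$ |
| Max. multicommodity flow, demand graphs named above | $\le\rho$ [7] | $1$ |
| The same, any other demand graph | $\le\rho$ [7] | $\ge 1+\Omega(\min\{\varepsilon,1\})$ |
| The same, two commodities, directed | $\le\rho$ [7] | $\rho$ |
| Concurrent flow with a common source | $1+O(\varepsilon)$ for small $\varepsilon$ [7] | $1$ |

Table 1: The supremum, over networks with integer data, of the limiting approximation ratio for fixed $\varepsilon$.

The proof of (2) replaces the usual sum of edge lengths by a potential on bottleneck distances from the source. These distances behave like perturbed arrival times in a fluid queueing network. We adapt the potential, and the idea of slicing vertices by their rates of change, from Cominetti, Correa and Olver [5], who analyze exact equilibria in such networks. Olver, Sering and Vargas Koch [11] treat perturbed equilibria as the perturbation tends to zero. Our admissible arcs resemble their strict $\delta$-equilibria. Our induction is in the spirit of their use of subnetworks and of oscillation inequalities for reflected processes [14]. We use none of these results as a black box.

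## 2 Maximum $s$-$t$ flow

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, $m$ edges and positive integer capacities $c(e)$ whose sum is $U$. Parallel edges and loops are allowed. In every problem we assume that the optimum $\beta$ is positive. Fix $\varepsilon>0$ and write $q=1+\varepsilon$.

The *congestion* $x_i(e)$ is the flow sent through $e$ in the first $i$ iterations, divided by $c(e)$. Let $M_i=\max_e x_i(e)$ and $l_i(e)=q^{x_i(e)}$. Iteration $i$ picks a shortest $s$-$t$ path under $l_{i-1}$, with ties broken arbitrarily. It sends along this path an amount equal to the smallest capacity on it. The total sent so far is $f_i$. There is no stopping rule.

We recall the proof of (1) from [7]. Let $D_i=\sum_e c(e)l_i(e)$. By weak duality the path of iteration $i$ has length at most $D_{i-1}/\beta$. Since $q^z\le1+\varepsilon z$ for $0\le z\le1$, we get $D_i\le D_{i-1}(1+\varepsilon(f_i-f_{i-1})/\beta)$. Hence $q^{M_i}\le D_i\le Ue^{\varepsilon f_i/\beta}$.

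When a congestion grows by $z$, the algorithm of [7] multiplies the length by $1+\varepsilon z$ instead of $q^z$. For unit capacities the two rules agree, but in general the difference matters. Take an edge $st$ of capacity 1, three parallel edges $sv$ of capacity 1, and an edge $vt$ of capacity 2, so that $\beta=3$. Under the linearized rule, after $a$ units on $st$ and $b$ units on $vt$, the two routes have lengths $q^a$ and $\Theta((1+\varepsilon/2)^b)$. These stay within a constant factor of each other. The scaled flow thus tends to $1+\ln q/\ln(1+\varepsilon/2)<3$.

### 2.1 Analysis

We analyze a more general process, which will also serve in sections 3 and 4. Delete the vertices that cannot be reached from $s$. View an undirected edge as two opposite arcs. Each arc has the capacity and the congestion of the edge, and flow on either counts towards that congestion.

The *label* $h_i(v)$ is the minimum, over all $s$-$v$ paths, of the largest congestion on the path, with $h_i(s)=0$. We omit the index when it is clear. Labels never decrease, and every arc $e=(u,v)$ satisfies

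$$h(v)\le\max\{h(u),x(e)\}.\tag{3}$$

Also, every nonempty set $X$ with $s\notin X$ is entered by an arc $(u,v)$ with $h(u)\le h(v)$. To find one, follow an optimal path to a vertex of smallest label in $X$ until it first enters $X$.

Given $\kappa\ge1$, call an arc $e=(u,v)$ *admissible* if

$$\max\{h(u),x(e)\}\le h(v)+\kappa-1 .$$

The distance from $s$ to $v$ under $l$ is at most $nq^{h(v)}$. So every edge of a shortest $s$-$v$ path has congestion at most $h(v)+\log_q n$. Hence, for $\kappa\ge1+\log_q n$, all arcs of a shortest path from $s$ are admissible. This is the only way in which $\varepsilon$ enters the analysis.

Let $d$ be non-negative integer demands on the vertices, with $d(s)=0$. Assume that for every set $X$ not containing $s$, the capacity entering $X$ is at least $d(X)$. In particular $d(V)\le U$. A *run* starts from the zero flow, adds flow to arcs in a sequence of steps, and has a clock $0=\tau_0\le\tau_1\le\cdots$. It must satisfy three conditions.

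- **(R1)** In one step each congestion grows by at most 1, and the clock grows by at most $\kappa$.
- **(R2)** Flow is added only to arcs that are admissible at the start of the step.
- **(R3)** After $i$ steps, the net flow into each $v\ne s$ is within $\kappa d(v)$ of $\tau_i d(v)$.

We will show that $M_i-\tau_i$ is bounded above in every run.

**Claim 2.1.** *Every arc $e=(u,v)$ satisfies $x(e)\le\max\{h(u),h(v)\}+\kappa$. If $h(u)<h(v)$, then $h(v)\le x(e)\le h(v)+\kappa$.*

*Proof.* The first bound is trivial for an unused edge. Otherwise (R1) and (R2) give it just after the last use of the edge, and labels never decrease. The lower bound follows from (3). □

Let $y_i(v)=\max\{h_i(v)-\tau_i,0\}$ be the lead of $v$ over the clock. Then $y_0=0$ and $y_i(s)=0$, and one step changes each $y(v)$ by at most $\kappa$. Our potential is

$$W(y)\overset{\text{def}}{=}\sum_{e=(u,v)}c(e)\max\{y(v)-y(u),0\}-\sum_v d(v)y(v).$$

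This is the integral, over $r>0$, of the capacity entering the set $\{v:y(v)>r\}$ minus the demand of that set. Therefore $W(y_i)\ge0$. For $i\le j$ and $\lambda\ge 0$ define

$$\Phi_\lambda(i,j)\overset{\text{def}}{=}W(y_j)-W(y_i)+\lambda\|y_j-y_i\|,$$

where the norm is the maximum norm. The triangle inequality gives $\Phi_\lambda(i,j)\le\Phi_\lambda(i,a)+\Phi_\lambda(a,j)$ for $i\le a\le j$.

Consider an ordered partition of $V$ into nonempty blocks. It is *separated on $[i,j]$* if, at every index of this interval, $y(v)>y(u)+\kappa$ whenever $v$ is in a later block than $u$. For such a pair,

$$h(v)=\tau+y(v)>h(u)+\kappa.\tag{4}$$

The *spread* of the partition at an index is the largest difference between two values of $y$ in one block. The next claim restricts the spread only at the two ends of the interval.

**Claim 2.2.** *Let $K\ge\kappa$. If a partition is separated on $[i,j]$ and has spread at most $K$ at $i$ and at $j$, then $\Phi_1(i,j)\le35nU^2K$.*

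*Proof.* Let $T=\tau_j-\tau_i$. Choose a representative of each block, taking $s$ for its own block. Let $z(v)$ be the value of $y_j-y_i$ at the representative of the block of $v$. Then $z(s)=0$ and $\|z-(y_j-y_i)\|\le2K$. Also $z(v)\ge-T$, because $y+\tau=\max\{h,\tau\}$ never decreases.

Call an arc *upward* if it leads to a later block and *downward* if it leads to an earlier one. By (4), downward arcs are not admissible, so they receive no flow during the interval. An upward arc $e=(u,v)$ therefore receives exactly $c(e)(x_j(e)-x_i(e))$ units. By Claim 2.1 and (4), this amount is within $3Kc(e)$ of $c(e)(T+z(v))$.

For a vertex set $X$, let $\mathrm{In}(X)$ and $\mathrm{Out}(X)$ be the upward arcs that enter and leave it, and put

$$\mu(X)=c(\mathrm{In}(X))-c(\mathrm{Out}(X))-d(X).$$

This is an integer of absolute value at most $2U$. Moreover $\mu(X)=\sum_{v\in X}\mu(v)$ and $\sum_v|\mu(v)|\le3U$.

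Now let $X$ be a nonempty union of blocks with $s\notin X$. It is entered by an arc with $h(u)\le h(v)$, and this arc is upward by (4). So $\mathrm{In}(X)\ne\emptyset$. By (R3), the net flow into $X$ during the interval is within $2KU$ of $Td(X)$. We substitute our estimate for the flow on upward arcs and regroup the terms around an arbitrary real number $r$:

$$\Big|(T+r)\mu(X)+\sum_{\mathrm{In}(X)}c(e)\big(z(v)-r\big)+\sum_{\mathrm{Out}(X)}c(e)\big(r-z(v)\big)+r\,d(X)\Big|\le5KU.\tag{5}$$

In both sums $v$ is the head of $e$.

Call $r$ *good* if $|r-z(v)|>5KU$ for all $v$. We apply (5) in two ranges.

- For $0<r<\max z$, take $X_r=\{v:z(v)>r\}$. The last three terms in (5) are non-negative. If $r$ is good, the sum over $\mathrm{In}(X_r)$ exceeds $5KU$, and so $\mu(X_r)\le-1$.
- For $\min z<r<0$, take $X_r=\{v:z(v)<r\}$. The same three terms are non-positive, and still $T+r>0$. If $r$ is good, the sum over $\mathrm{In}(X_r)$ is less than $-5KU$, and so $\mu(X_r)\ge1$.

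The numbers that are not good have measure at most $10nKU$. Hence

$$\sum_v\mu(v)z(v)=\int_0^{\max z}\mu(X_r)\,dr-\int_{\min z}^0\mu(X_r)\,dr\le-\|z\|+10nKU(2U+1).$$

At each of the indices $i$ and $j$, $W(y)$ equals $\sum_v\mu(v)y(v)$ plus the contribution of the arcs inside blocks, which lies in $[0,KU]$. Thus $W(y_j)-W(y_i)\le\sum_v\mu(v)z(v)+7KU$. Since $\|y_j-y_i\|\le\|z\|+2K$ and $n\ge2$, we get

$$\Phi_1(i,j)\le30nU^2K+9KU\le35nU^2K.\qquad\square$$

We now remove the restriction on the spread. A block with a large spread can be split, and the split remains valid until $y$ has moved a long way. By lowering $\lambda$ slightly, we make this movement pay for the error of the finer partition. Let

$$B=500n^3U^2,\qquad C_k=\kappa B^{\,n-k+1}.$$

**Claim 2.3.** *If a partition with $k$ blocks is separated on $[i,j]$, then $\Phi_{k/n}(i,j)\le C_k$.*

*Proof.* We use downward induction on $k$. For $k=n$ the spread is zero, and Claim 2.2 applies with $K=\kappa$.

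Let $k<n$ and $R=nC_{k+1}$. Call an index of $[i,j]$ *narrow* if the spread there is at most $6nR$, and *wide* otherwise. Let $i'$ be the first narrow index. Let $j'$ be the successor of the last narrow index, or $j$ if $j$ is narrow. The spread at $i'$ and $j'$ is at most $6nR+2\kappa\le12nR$, so Claim 2.2 gives

$$\Phi_{k/n}(i',j')\le420n^3U^2C_{k+1}.$$

If no index is narrow, we put $i'=j'=j$, and this bound is trivial.

In each of $[i,i']$ and $[j',j]$, all indices except possibly the last are wide. Cut each of these intervals into consecutive pieces. A piece that starts at $a$ ends at the first index $b$ with $\|y_b-y_a\|\ge R$, or at the end of the interval if there is none. Throughout the piece, $y$ stays within $R+\kappa\le2R$ of $y_a$.

Since $a$ is wide, the sorted values of $y_a$ in some block have a gap larger than $6R$. Split that block at the gap. The gap stays larger than $2R\ge\kappa$ during the piece, so the new partition, which has $k+1$ blocks, is separated on $[a,b]$. By induction,

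$$\Phi_{k/n}(a,b)\le C_{k+1}-\frac{\|y_b-y_a\|}{n}.$$

The right side is at most 0, except for the last piece of an interval, where it is at most $C_{k+1}$. Adding up all the pieces gives $\Phi_{k/n}(i,j)\le(420n^3U^2+2)C_{k+1}\le C_k$. □

The partition with a single block is separated on every interval $[0,i]$. So Claim 2.3 gives $W(y_i)+\|y_i\|/n\le\kappa B^n$. As $W(y_i)\ge0$, every label is at most $\tau_i+n\kappa B^n$. With Claim 2.1, this proves the following.

**Claim 2.4.** *In every run, $M_i\le\tau_i+\kappa(1+nB^n)$ for all $i$.*

### 2.2 Running time

The algorithm is a run with $\kappa=1+\log_q n$, with the single demand $d(t)=\beta$, and with clock $\tau_i=f_i/\beta$. Indeed, $\beta$ is an integer, and no iteration sends more than $\beta$ units. From now on let

$$C\overset{\text{def}}{=}(1+\log_q n)(1+nB^n)=(1+\log_{1+\varepsilon}n)\,(nU)^{O(n)}.$$

Each iteration raises some congestion by 1, so $M_i\ge i/m$. Claim 2.4 gives $f_i/M_i\ge\beta(1-C/M_i)$, and we obtain our main result.

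**Theorem 2.1.** *In every directed or undirected graph with integer capacities, and for every $\varepsilon>0$, the $s$-$t$ flow algorithm satisfies $M_i\le f_i/\beta+C$ for all $i$. For every $\omega>0$, the scaled flow is a $(1+\omega)$-approximation at all iterations $i\ge mC(1+1/\omega)$.*

An error of order $1/i$ already occurs, for odd $i$, with two parallel unit edges.

The theorem also shows that the algorithm eventually stops wasting the capacity of minimum cuts. The forward flow across a minimum cut is at most $\beta M_i\le f_i+\beta C$, so the backward flow is at most $\beta C$. Hence at most $\beta C$ of the infinitely many chosen paths cross that cut more than once.

### 2.3 Avoiding exact shortest paths

Fleischer [6] showed that using $a$-approximate shortest paths costs at most a factor $a$ in the guarantee. Suppose that every prefix of the chosen path is $a$-approximate. Then its arcs are admissible with $\kappa=1+\log_q(an)$, so only the additive constant changes.

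In an undirected graph we can dispense with lengths altogether. Take a minimum spanning tree with respect to the congestions. Its path from $s$ to any vertex $v$ has largest congestion exactly $h(v)$, so the arcs of its $s$-$t$ path are admissible with $\kappa=1$.

**Corollary 2.2.** *Theorem 2.1 holds with $\log_q(an)$ in place of $\log_q n$ if every prefix of each chosen path is at most $a$ times as long as a shortest path with the same ends. In undirected graphs it also holds, with $C=1+nB^n$, if each iteration uses the $s$-$t$ path of a minimum spanning tree for the congestions.*

## 3 Maximum multicommodity flow

The terminal pairs are now the edges of a *demand graph* $H$. It has no loops or isolated vertices, and it is directed if $G$ is. A *commodity path* is a simple path that joins a terminal pair. Each iteration chooses a shortest commodity path and proceeds as before. Now $\beta$ is the maximum total value of a multicommodity flow.

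Call a directed demand graph *complete* if its arcs are all the pairs in $S\times S'$ for two disjoint sets $S,S'$. Call an undirected demand graph *complete* if it is complete multipartite.

### 3.1 Analysis

Suppose that $H$ is complete. A commodity path with a terminal in its interior contains a shorter commodity path. Such paths are never chosen, and an optimal flow does not need them. In the directed case we can therefore merge $S$ into $s$ and $S'$ into $t$, and apply Theorem 2.1.

In the undirected case, let $A_1,\dots,A_p$ be the parts of $H$. Let $\beta_j$ be the capacity of a minimum cut between $A_j$ and the other terminals. Let $f_i^j$ be the flow sent in the first $i$ iterations on paths with an end in $A_j$.

**Claim 3.1.** $f_i^j\ge\beta_j(M_i-C)$.

*Proof.* We may assume $\beta_j>0$. Merge $A_j$ into $s$ and all other terminals into $t$, keeping loops. Every edge that is ever used can be reached from $s$. We show that the algorithm defines a run in this graph, with $d(t)=\beta_j$, clock $\tau_i=f_i^j/\beta_j$ and $\kappa=1+\log_qn$.

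A chosen path with an end in $A_j$ becomes a shortest $s$-$t$ path, so its arcs are admissible.

Let $P$ be any other chosen path, and let $v$ be a vertex on it. Each of the two portions into which $v$ divides $P$ has length at most the distance from $A_j$ to $v$. Otherwise we could replace that portion and get a shorter commodity path. Also, every $s$-$t$ path is at least as long as $P$. So in the merged graph the distance from $s$ to $v$ is at least $l(e)$ for every $e\in P$, and hence $x(e)\le h(v)+\log_qn$.

If $e=uv$ lies on $P$, then (3) also gives $h(u)\le\max\{h(v),x(e)\}$. Thus both arcs of every edge of $P$ are admissible. We record the flow on each edge of $P$ as half on one arc and half on the other. This gives the correct congestions and changes no net inflow. Claim 2.4 now applies. □

Every commodity path has its ends in two different parts. So $\sum_jf_i^j=2f_i$ and $\sum_j\beta_j\ge2\beta$. When $M_i\ge C$, summing Claim 3.1 over $j$ gives (2); when $M_i<C$, (2) is trivial. Letting $i\to\infty$ also recovers the fractional form $2\beta=\sum_j\beta_j$ of the theorem of Lovász [10] and Cherkassky [4].

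### 3.2 Other demand graphs

For every other $H$ we build a unit-capacity network on which the algorithm cycles through a suboptimal set of paths. Put

$$\theta=q^{1/20},\qquad\eta=\tfrac12\min\{1,\theta-1\},\qquad r=\lceil3/\eta\rceil .$$

A *track* is a designated commodity path with three edges. Its outer edges are *spokes*, of weight 1. Its middle edge is *short*, of weight $\eta$. Tracks are edge-disjoint, and all remaining edges are *links*, of weight 0.

A *wheel* from $p$ to $p'$ consists of the $3r$ tracks $p\,v_j\,v_{j+1}\,p'$, with $j$ taken modulo $3r$. Its short edges form a cycle, the *rim*. The paths $p\,v_j\,p'$ carry as much flow as the tracks do, and they leave the rim free. The algorithm will fail to notice this.

Let $\mathcal U$ be a wheel from $s_1$ to $t_1$ with rim vertices $u_j$. Let $\mathcal V$ be a wheel from $s_2$ to $t_2$ with rim vertices $v_j$. We use four networks, the last of them only in section 4. Each has the terminal pairs $s_1t_1$ and $s_2t_2$.

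| | Further pairs | Wheels | Further tracks | Links |
|---|---|---|---|---|
| $G_0$ | none | $\mathcal V$ | none | $s_1v_0,\ v_rt_1$ |
| $G_1$ | $s_1t_2$ | $\mathcal U,\mathcal V$ | $s_1aa't_2$ | $av_0,\ v_rt_1,\ s_2u_0,\ u_ra'$ |
| $G_2$ | $s_1t_2,\ s_1s_2$ | $\mathcal V$ | $s_1aa't_2,\ s_1bb's_2$ | $av_0,\ bv_{2r},\ a'b'$, two copies of $v_rt_1$ |
| $G_3$ | none | $\mathcal U,\mathcal V$ | none | $s_1v_0,\ v_rt_1,\ s_2u_0,\ u_rt_2$ |

In $G_0$, $G_1$ and $G_2$ there is a set of edge-disjoint commodity paths that outnumbers the tracks by one. Take the $3r$ two-spoke paths of each wheel, and add

- in $G_0$, the path $s_1v_0\cdots v_rt_1$;
- in $G_1$, the paths $s_1av_0\cdots v_rt_1$ and $s_2u_0\cdots u_ra't_2$;
- in $G_2$, the paths $s_1av_0\cdots v_rt_1$, $\ s_1bv_{2r}v_{2r-1}\cdots v_rt_1$ and $s_2b'a't_2$.

Call a track *special* if it belongs to no wheel, or if one of its rim vertices is an end of a link or is adjacent on the rim to such an end. There are at most 17 special tracks. Give them distinct colors from $0,\dots,16$, in any order. Every other track belongs to a wheel; give it the color $17+(j\bmod3)$, where $j$ is its index.

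**Claim 3.2.** *In each of the four networks, every commodity path is a track, or has weight at least $2+2\eta$, or contains spokes of two different colors.*

*Proof.* Let the *core* be the network without its spokes. We first check that a commodity path with fewer than two spokes has at least $r$ short edges.

- In $G_0$, the terminals $s_2,t_2$ are isolated in the core. So such a path joins $s_1$ to $t_1$ without a spoke, and it follows the rim from $v_0$ to $v_r$.
- In $G_1$, the terminals $s_1,t_2$ are isolated in the core. So such a path joins $s_1$ to $t_1$ with its only spoke at $s_1$, or joins $s_2$ to $t_2$ with its only spoke at $t_2$. It follows a rim from $v_0$ to $v_r$, or from $u_0$ to $u_r$, respectively.
- In $G_2$, the terminals $s_1,s_2,t_2$ are isolated in the core. So such a path joins $s_1$ to $t_1$, and it follows the rim from $v_0$ or $v_{2r}$ to $v_r$.
- In $G_3$, the core has two components, each containing one terminal pair, and every spoke joins the two components. So such a path has no spoke, and it follows a rim between two links.

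Now $r\eta\ge3\ge2+2\eta$. It therefore remains to consider a commodity path with exactly two spokes and at most one short edge.

Suppose that both spokes belong to one track $p\,v\,v'\,p'$. By inspection, a core path from $p$ or $p'$ to another vertex of this track has at least $r$ short edges. So does every core cycle through a short edge. Hence the portion between the two spokes is the edge $vv'$. The rest of the path consists of links, and links alone never join two terminals. So the path is the track.

Suppose instead that the spokes belong to different tracks of the same color. Then neither track is special. Follow the path from the rim end of one spoke, away from that spoke. It uses at most one rim edge, meets no link, and must then take the other spoke. So the two tracks lie in one wheel, and their indices differ by 1 or 2 modulo $3r$. Their colors then differ, a contradiction. □

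For the moment, let each edge of a track of color $j$ start with length $\theta^j$ times its weight, and let links have length 0. We show that the algorithm proceeds in rounds, using each track once per round in order of color.

Suppose that it has done so up to now and has completed $M$ rounds. Let $j$ be the least color of a track not yet used in the current round. Call the unused tracks of color $j$ *waiting*. Divide all lengths by $q^M\theta^j$. A waiting track then has length $2+\eta$, and every edge outside the waiting tracks has length at least $\theta$ times its weight. By Claim 3.2, every other commodity path has length at least

$$\min\{\theta(2+\eta),\ 2+2\eta,\ 1+\theta\}>2+\eta.\tag{6}$$

So the algorithm chooses a waiting track.

The comparisons in (6) are finitely many strict inequalities that do not involve $M$. They survive when we replace the initial lengths of track edges by nearby rationals and scale these to integers. Subdivide each track edge into that many edges. Keep each link as a single edge; its positive length only strengthens (6). All edges now start with length 1, and the algorithm still cycles through the tracks. If there are $N$ tracks, then $f_i/M_i\le N$. For $G_0$, $G_1$ and $G_2$ we have $\beta\ge N+1$ and $N\le6r+1$.

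It remains to match these networks to demand graphs. Terminals that play no role become isolated vertices of the network.

An undirected $H$ that is not complete has an edge $s_2t_2$ and a third vertex $t_1$ adjacent to neither end. Let $s_1$ be a neighbor of $t_1$. We use $G_0$, $G_1$ or $G_2$ according to whether $s_1$ is adjacent to none, one or both of $s_2,t_2$. In the second case we name its neighbor $t_2$.

A directed $H$ that is not complete has arcs $(s_1,t_1)$ and $(s_2,t_2)$ such that $(s_2,t_1)$ is not an arc. In particular $s_1\ne s_2$ and $t_1\ne t_2$. We use $G_1$ if $(s_1,t_2)$ is an arc and $G_0$ otherwise, with all edges oriented as written. No edge enters $s_1,s_2$ or leaves $t_1,t_2$, so no other pair is joined by a path. If $s_2=t_1$ or $s_1=t_2$ in $H$, we identify the corresponding vertices. A commodity path with an identified vertex in its interior begins with a shorter commodity path, so it is never chosen.

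**Theorem 3.1.** *Fix $\varepsilon>0$ and a demand graph $H$. If $H$ is complete, then $M_i\le f_i/\beta+C$ for all $i$ on every network with integer capacities. Otherwise there is a unit-capacity network with demand graph $H$ on which, for all $i\ge1$ and however ties are broken,*

$$\gamma_i\ge1+\frac1{6r+1}=1+\Omega(\min\{\varepsilon,1\}).$$

## 4 Maximum concurrent flow

Each terminal pair now has a non-negative integer demand, and $\Delta>0$ is the sum of the demands. The optimum $\beta$ is the largest multiple of the demands that can be routed simultaneously.

We use the shortest-path algorithm of [7, section 5.3], with lengths $q^{x(e)}$. A *phase* routes the demand of each commodity once, in a fixed order. A step uses a shortest path for the current commodity. It sends the remaining demand or the smallest capacity on the path, whichever is less. Let $M(p)$ be the largest congestion after $p$ phases, so that the scaled flow has throughput $p/M(p)$.

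Call $H$ a *star* if all its edges share an end. In the directed case we require that all arcs share their tail or all share their head.

### 4.1 Analysis

Let $H$ be a star. Reversing all arcs if necessary, we may assume that the commodities have a common source $s$. By the max-flow min-cut theorem, $\beta$ is the capacity of some cut divided by the demand that it separates. So $\beta$ is a fraction with denominator at most $\Delta$, and $1/\beta\le\Delta$.

Let $d(v)$ be $\beta$ times the demand with sink $v$, and let the clock be the number of completed phases divided by $\beta$. The clock grows by at most $\Delta$ in a step, and the net flow into $v$ is always within $d(v)/\beta$ of $\tau d(v)$.

Multiply all capacities, flows and demands by the denominator of $\beta$. This makes $d$ integral and changes no congestion. We obtain a run with $\kappa=\Delta(1+\log_qn)$ and total capacity at most $U\Delta$, to which Claim 2.4 applies.

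### 4.2 Other demand graphs

An undirected $H$ that is not a star is a triangle or has two disjoint edges. A directed $H$ that is not a star has two arcs with different tails and different heads.

Given two such pairs $s_1t_1$ and $s_2t_2$, numbered in the order in which they are routed, give them demand 1 and give all other pairs demand 0. Use the subdivided network $G_3$, oriented as written in the directed case. There the source of one pair may be the sink of the other. Identifying them creates no new simple path for either pair.

Color the 16 special tracks alternately from $\mathcal U$ and $\mathcal V$, starting with $\mathcal U$. Each remaining color has equally many tracks in the two wheels. So the current commodity always has a waiting track, and by (6) it chooses one. The scaled throughput is thus at most $3r$. But $\beta\ge3r+1$, because each commodity can use the two-spoke paths of its own wheel and the rim of the other.

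For the triangle, let the pairs be $ab$, $bc$ and $ca$, in this order, each with demand 1. Let $G$ be a cycle of seven unit edges on which these pairs are joined by segments of 4, 2 and 1 edges. Take $\varepsilon=7$. Each commodity then goes through the third terminal, and during a phase the lengths of the segments change as follows:

$$(4,2,1)\to(4,16,8)\to(32,16,64)\to64\cdot(4,2,1).$$

The pattern repeats, so $M(p)=2p$, although $\beta\ge1$.

**Theorem 4.1.** *If $H$ is a star, then for all integer capacities and demands, every $\varepsilon>0$ and all $p$,*

$$M(p)\le p/\beta+(1+\log_{1+\varepsilon}n)(nU\Delta)^{O(n)}.$$

*If $H$ is not a star, there is an instance with unit capacities and demands in $\{0,1\}$ on which $p/M(p)$ stays bounded away from $\beta$. Such an instance exists for $\varepsilon=7$ if $H$ is the undirected triangle, and for every $\varepsilon>0$ in all other cases.*

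## 5 Tightness of the classical bound

We return to the algorithm of sections 2 and 3, and show that the full factor $\rho$ can be lost. For an integer $N\ge2$, let $\Sigma=\sum_{j=0}^{N-1}q^{j/N}$, and let $w$ be the largest integer strictly less than $\Sigma$. As $N\to\infty$, the ratio $w/N$ tends to $\int_0^1q^z\,dz=\rho$. Choose $K$ so large that $\zeta=2q/K$ satisfies

$$(w+1)\zeta<\min\{q^{1/N}-1,\ \Sigma-w\}.\tag{7}$$

We use a directed grid with unit capacities, rows $0,\dots,N-1$ and columns $1,\dots,L$. The *cell* $(a,j)$ is a directed path of $\lceil Kq^{a/N}\rceil$ edges. From its end, a *horizontal* edge leads to the start of $(a,j+1)$ and a *vertical* edge leads to the start of $(a+1,j)$, whenever these cells exist.

Say that row $a$ is *due* if, for some $M$, the rows before it carry $M+1$ units, the other rows carry $M$ units, and the vertical edges carry nothing. In this state we measure lengths in units of $Kq^{M+a/N}$. For $0\le j<N$, a cell in row $(a+j)\bmod N$ has length at least $q^{j/N}$. Together with an edge leading into it, it has length at most $q^{j/N}+\zeta$.

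### 5.1 Two commodities

Take $L=w$. Join $s_1$ to the start of every row, and the end of every row to $t_1$. Attach $s_2$ and $t_2$ to the columns in the same way.

The due row gives an $s_1$-$t_1$ path of length at most $w+(w+1)\zeta$. Any other $s_1$-$t_1$ path has a cell in every column and a cell outside the due row, so its length is at least $w-1+q^{1/N}$. Any $s_2$-$t_2$ path has a cell in every row, so its length is at least $\Sigma$. By (7) the algorithm always chooses the due row. Hence $f_i/M_i\le N$, while the columns show that $\beta\ge w$.

**Theorem 5.1.** *For every $\varepsilon>0$ and $\rho'<\rho$, there is a directed acyclic unit-capacity network with two commodities on which $\gamma_i\ge\rho'$ for all $i\ge1$.*

### 5.2 One commodity

Now let $L$ be large. Add a vertical edge from the end of $(N-1,j)$ to the start of $(0,j+w)$ for each $j\le L-w$. Join $s$ to the starts of the cells $(0,j)$ with $j\le w$, and join the ends of the cells $(N-1,j)$ with $j>L-w$ to $t$. The columns combine into $w$ edge-disjoint $s$-$t$ paths, so $\beta=w$.

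**Claim 5.1.** *There is an integer $b$, independent of $L$, with the following property. Suppose that row $a$ is due within an interval $J$ of more than $2b$ columns, whatever the flow outside $J$. Then every shortest $s$-$t$ path coincides with row $a$ on $J$, except possibly in the first $b$ and last $b$ columns of $J$.*

*Proof.* Along any path the column number never decreases, and it grows by at most $w$ from one cell to the next. We consider subpaths from the end of one cell in $J$ to the end of another.

Suppose that such a subpath leaves row $a$ at once and ends when it first returns there. It makes one vertical move into each row, and some number $k$ of horizontal moves outside row $a$. It advances $w+k$ columns and has length at least $\Sigma+kq^{1/N}$. By (7) this exceeds $(w+k)(1+\zeta)$, so staying in row $a$ is shorter. Hence a shortest path follows row $a$ between any two of its cells in that row and in $J$.

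Next suppose that a subpath avoids row $a$ and advances $k\ge2w$ columns. It makes fewer than $N$ vertical moves, and these advance it at most $w$ columns in total. So its length is at least $(k-w)q^{1/N}$. We could instead move vertically to row $a$, follow that row, and move vertically to the same final cell. This has length at most $k(1+\zeta)+2N(q+\zeta)$. Since $1+\zeta<q^{1/N}$, there is an integer $k_0\ge2w$ such that a shortest path cannot avoid row $a$ while advancing $k_0$ or more columns in $J$.

Put $b=k_0+2w$. An $s$-$t$ path has a cell among any $w$ consecutive columns. So a shortest one meets row $a$ in the first $b$ columns of $J$ and in the last $b$ columns, and it follows row $a$ in between. □

Initially row 0 is due on all columns. By the claim, after each iteration the next row is due on an interval that is shorter by $2b$ columns. So while $2bi<L$, some cell carries $\lceil i/N\rceil$ units, and $\gamma_i\ge w/N$. For fixed $N$ and $\varepsilon$, the network has $m=\Theta(L)$ edges.

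**Theorem 5.2.** *For every $\varepsilon>0$ and $\rho'<\rho$, there are a constant $\sigma>0$ and arbitrarily large directed acyclic unit-capacity $s$-$t$ networks on which $\gamma_i\ge\rho'$ for all $1\le i\le\sigma m$.*

When $w>N$, these networks have $M_i-f_i/\beta\ge i(1/N-1/w)$ for $i\le\sigma m$. So for fixed $\varepsilon$, the worst additive error over directed unit-capacity $s$-$t$ networks is at least linear in $m$. Theorem 2.1 bounds it by $(nm)^{O(n)}$. We do not know whether it is polynomial.

## References

[1] M. Alanyali and B. Hajek. Analysis of simple algorithms for dynamic load balancing. *Math. Oper. Res.*, 22(4):840–871, 1997.

[2] P. Arkhipov and V. Kolmogorov. Matroid base packings: improved dynamic matroid density and combinatorics of tree packings. arXiv:2511.13205, 2025.

[3] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. In *Proceedings, ACM Symposium on Theory of Computing*, 2025.

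[4] B. V. Cherkassky. A solution of a problem of multicommodity flows in a network (in Russian). *Ekonomika i Matematicheskie Metody*, 13(1):143–151, 1977.

[5] R. Cominetti, J. Correa, and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Oper. Res.*, 70(1):516–526, 2022.

[6] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.*, 13(4):505–520, 2000.

[7] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 37(2):630–652, 2007.

[8] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44(4):1154–1172, 2015.

[9] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

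[10] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28:129–138, 1976.

[11] N. Olver, L. Sering, and L. Vargas Koch. Convergence of approximate and packet routing equilibria to Nash flows over time. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2402.04935.

[12] F. Shahrokhi and D. Matula. The maximum concurrent flow problem. *J. ACM*, 37(2):318–334, 1990.

[13] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27(1):91–127, 2007.

[14] R. J. Williams. An invariance principle for semimartingale reflecting Brownian motions in an orthant. *Queueing Systems*, 30:5–25, 1998.

[15] N. Young. Randomized rounding without solving the linear program. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, pages 170–178, 1995.
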